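# Unitary interactions with maximal conferencing capacity and sublogarithmic passive capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a channel arises from a unitary interaction with an environment, a helper who prepares that environment can act passively, or as a conferencing encoder who knows the message. Karumanchi, Mancini, Winter and Yang [arXiv:1602.02036] asked for a unitary whose conferencing capacity is large, although its passive capacity is small whichever party sends. For infinitely many $d$, we construct a unitary with all four systems of dimension $d$ through which conferencing encoders send $\log d$ bits in one use without error, while both passive capacities are $O((\log d)^{8/9})$. The bound applies to the regularized capacities, with arbitrary entanglement across channel uses and between helper and receiver. For the product state capacities alone, a second, random example has fewer than 7 bits against $\log d$. Whether the regularized passive capacities can be bounded by a constant in such a separation is left open.

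## I. Introduction

A unitary $U:A\otimes E\to B\otimes F$ defines a family of channels from Alice's system $A$ to Bob's system $B$, one for each initial state of the environment $E$. Karumanchi, Mancini, Winter and Yang [1], [2] gave the choice of that state to a helper, Helen. For classical messages they distinguished a *passive* helper, whose state is fixed and may be entangled with Bob, from a *conferencing* helper, whose state depends on the message. Later work showed that the passive capacity is not convex [3] and extended the models to Gaussian unitaries [4].

The conclusions of [1] ask for a unitary with large conferencing capacity whose two passive capacities, with Alice or with Helen as the sender, are both small. It is argued there that an uncertainty relation excludes this when all dimensions equal $d$. That relation, however, forces one capacity to be large only when the other is $O(d^{-2})$. Here we give an example in equal dimensions in which both passive capacities are a vanishing fraction of $\log d$, and the conferencing capacity is exactly $\log d$.

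For irreversible classical channels, gains from cooperation are familiar [5], [6]. For instance, a channel can output its two inputs' common value if they agree, and an erasure otherwise. Classical reversible gates allow no such separation (Remark 9). The difficulty for a quantum gate is that all its noise has to come from the inputs, which the two parties control and may entangle over many uses. Moreover, a bound by the minimum output entropy is useless here, since that entropy is zero.

Our gate compares polynomial fingerprints of the two inputs, at a point determined by a Bell measurement. The comparison produces a seed, which selects a scrambling unitary for the rest of each input. Equal inputs give the seed zero and pass unscrambled. Against a fixed helper, we show that the seed behaves as if uniform unless the sender's input lies in a subspace of small dimension.

Several ingredients are borrowed. Random unitaries inside a channel keep its capacity small in [7]. The seed is a product, as in the inner product extractor [8], and Eq. (3) below is the dual-unitarity of [9]. Quantum extractors with short seeds, but without side information, appear in [10]. The version we need combines the idea of entanglement sampling [11] with the seed reuse and repeated extraction of [12], [13].

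The paper is organized as follows. Section II recalls the capacities and proves two elementary lemmas. Section III defines the interaction and finds its conferencing capacity, and Section IV bounds its passive capacities. Section V treats product state capacities, and Section VI concludes. The scrambling unitaries are constructed in Appendix A.

## II. Notation and models

All spaces are finite dimensional, $|A|$ is the dimension of $A$, and logarithms are to base 2. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The normalized trace is $\tau$, and $\tau_Y=\mathrm{Tr}_Y/|Y|$. For a set $S$ of channel uses, $A^S$ consists of the corresponding copies of $A$.

By the coding theorem of [1], the entanglement-environment-assisted capacity with Alice as the sender is
$$C^A_{EH}(U)=\sup\frac1n I(X:B^nK).\tag{1}$$
The supremum is over $n$, ensembles $\{p_x,\alpha_x\}$ on $A^n$, and states on $E^nK$ that do not depend on $x$, where Bob holds $K$. Trivial $K$ gives the passive capacity $C_H^A$. Setting also $n=1$ gives the product state capacity $\chi^A_{H\otimes}$. Thus $\chi^A_{H\otimes}\le C^A_H\le C^A_{EH}$. Exchanging Alice and Helen defines $\chi^H_{A\otimes}\le C^H_A\le C^H_{EA}$.

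The conferencing capacity $C_{\rm conf}(U)$ is the supremum of $\frac1nI(X:B^n)$ over $n$ and ensembles $\{p_x,\alpha_x\otimes\eta_x\}$ on $A^nE^n$. Its restriction to $n=1$ is $C_{{\rm conf}\otimes}(U)$. Both are at most $\log|B|$.

**Definition 1.** An operator is *$(\epsilon,h)$-thin* if it equals $Z'+Z''$ with $\|Z'\|\le\epsilon$ and $\|Z''\|_2\le h$.

The two parameters add under sums, and are preserved by averages and unitary conjugations.

**Lemma 2.** If $Z$ is Hermitian and $Z^r$ is $(\delta^r/2,h)$-thin, then $Z$ has at most $4h^2\delta^{-2r}$ eigenvalues of modulus greater than $\delta$.

**Proof.** Write $Z^r=Z'+Z''$ as above. A unit eigenvector $v$ for such an eigenvalue has $\|Z''v\|\ge\delta^r/2$. Sum the squares over an orthonormal family of these eigenvectors. ∎

Let $\mathbb F_q$ have characteristic $p$, and fix a nontrivial additive character $\psi$. A *block* is a copy of $\mathbb C^q$ with basis labelled by $\mathbb F_q$. On $m$ blocks, the Weyl operators
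$$W(x,z)|f\rangle=\psi(z\cdot f)|f+x\rangle,\qquad x,z\in\mathbb F_q^m,$$
form an orthonormal operator basis with respect to $\tau$. For $m<p$ and $\theta\in\mathbb F_q^*$, define the permutation
$$\Sigma_\theta|f_0,\dots,f_{m-1}\rangle=\Big|\frac1m\sum_l\theta^{-l}f_l\Big\rangle\otimes\big|(f_l-\theta^lf_0)_{l\ge1}\big\rangle .$$
We call its first output block the *probe at $\theta$*. Direct substitution gives
$$\Sigma_\theta^\dagger\,(W(x,z)\otimes 1)\,\Sigma_\theta=W\big((x\theta^l)_l,\ (z\theta^{-l}/m)_l\big).\tag{2}$$

For strings $\theta^1,\dots,\theta^r\in(\mathbb F_q^*)^s$, call $(i,\nu)$ a *repetition* if $\theta_i^\nu=\theta_i^{\nu'}$ for some $\nu'<\nu$. Let $\mathrm{rep}$ denote the number of repetitions.

**Lemma 3.** Let $Y=Y_1\cdots Y_s$, where $Y_i$ consists of $m_i$ blocks with $r\le m_i<p$, and let $R$ be any system. For $\nu=1,\dots,r$, suppose that $Z_\nu$ acts only on $R$ and on the probes of the $Y_i$ at $\theta^\nu_i$, and that $\tau_Y(Z_\nu^\dagger Z_\nu)\le\mu 1$. Then
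$$\|Z_1\cdots Z_r\|_2^2\le|Y||R|\,q^{2\,\mathrm{rep}}\mu^r .$$

**Proof.** Expand $Z_\nu$ in the Weyl operators of its probes, with coefficients $z_{\nu,w}$ acting on $R$, where $w\in\mathbb F_q^{2s}$. The assumption reads $\sum_wz_{\nu,w}^\dagger z_{\nu,w}\le\mu1$.

By Eq. (2), the Weyl operators labelled $w_1,\dots,w_r$ multiply, up to a phase, to a Weyl operator on $Y$ whose label is linear in $(w_1,\dots,w_r)$. By the Vandermonde determinant, this linear map has a kernel of size $q^{2\,\mathrm{rep}}$. Orthogonality, followed by Cauchy–Schwarz on each fibre, gives
$$\|Z_1\cdots Z_r\|_2^2\le|Y|\,q^{2\,\mathrm{rep}}\sum_{w_1,\dots,w_r}\|z_{1,w_1}\cdots z_{r,w_r}\|_2^2 .$$
Summing over $w_1$, then $w_2$, and so on, bounds the sum by $\mu^r|R|$. ∎

## III. The interaction

### A. Construction

Let $k\ge24$ be even, and choose a prime $p$ with $2^{10k^2}<p<2^{10k^2+1}$. Put
$$a=p^{k^6},\qquad t=k+1,\qquad \kappa=2^{20t},\qquad G=\mathbb F_p^{2k^5}.$$
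We shall use that $2^{10}\kappa^4\le|G|$ and $|G|^t\le a^4$. All implied constants are absolute. In particular, $a^{O(n)}$ means at most $a^{cn}$ with $c$ independent of $k$ and $n$.

Let $D$ consist of $k$ blocks over $\mathbb F_a$, grouped into three factors of $k/2-5$, $k/2-5$ and $10$ blocks. Call the first factor $B_1$. Given unitaries $(V_g)_{g\in G}$ on $D$ and an operator $O$ on $B_1$, write
$$\mathcal V_g(O)=V_g^\dagger(O\otimes1)V_g,\qquad \Delta(O)=\mathbb E_g\mathcal V_g(O)-\tau(O)1,$$
where $g$ is uniform. The following lemma is proved in Appendix A.

**Lemma 4.** There are unitaries $(V_g)_{g\in G}$ with $V_0=1$ and the following property. For every $s\ge1$, every system $R$, and every Hermitian $O$ on $B_1^sR$ with $\|O\|\le1$, the operator $(\Delta^{\otimes s}\otimes\mathrm{id})(O)$ is $(2^{-7ks},\sqrt{|R|})$-thin.

Alice's input is $A=A_0A_1A_2$. Here $|A_0|=\kappa$, the register $A_1$ consists of $t$ blocks over $\mathbb F_a$, and $|A_2|=\kappa a^{11}$. Helen's input $E=E_0E_1E_2$ has the same form. The gate has three stages.

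1. *Selection.* Let $\{\Phi_j\}_{j\in J}$ be the projectors onto a maximally entangled basis of $A_0E_0$, labelled by a set $J\subset\mathbb F_a^*$ of size $\kappa^2$. Controlled on $j$, apply $\Sigma_j:A_1\to PD$ and $\Sigma_j:E_1\to P'D'$, where $P$ and $P'$ are the probes.

2. *Seed.* The probes have the Bell basis $|\Psi_{uv}\rangle=a^{-1/2}\sum_y\psi(-vy)|y+u,y\rangle$, with $u,v\in\mathbb F_a$. Fix an $\mathbb F_p$-linear surjection $\pi:\mathbb F_a\to G$. Let $\Pi_g$ project onto the span of the $|\Psi_{uv}\rangle$ with $\pi(uv)=g$.

3. *Scrambling.* Controlled on $g$, apply $V_g$ to $D$ and $V'_g=V_g\cdot\mathrm{SWAP}$ to $D'$, where $\mathrm{SWAP}$ exchanges the first two factors. Call the first factor of $D'$ after this step $B_2$.

Altogether,
$$U_k=\sum_{j,g}\Phi_j\otimes(\Pi_g\otimes V_g\otimes V'_g)(\Sigma_j\otimes\Sigma_j)\otimes1^{A_2E_2}.$$
Bob receives $B=B_1B_2A_2E_2$, and all other registers form $F$. Counting dimensions gives
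$$|A|=|E|=|B|=|F|=d:=\kappa^2a^{k+12}.$$
Note that $\log a=\Theta(k^8)$ and $\log d=\Theta(k^9)$.

We record one property of the seed. For a nontrivial character $\xi$ of $G$, let $\Omega_\xi=\sum_g\xi(g)\Pi_g$. There is $c\in\mathbb F_a^*$ with $\xi(\pi(z))=\psi(cz)$ for all $z$. Evaluating both sides on the Bell basis shows that
$$\Omega_\xi|x,y\rangle=|x',y'\rangle:=|x+c(x-y),\,y+c(x-y)\rangle .$$
This relation matches the pairs $(x,x')$ bijectively with the pairs $(y,y')$. Therefore
$$\sigma\mapsto\mathrm{Tr}_{P'}\big[\Omega_\xi(1\otimes\sigma)\big]\quad\text{preserves }\|\cdot\|_2 .\tag{3}$$
The same holds for tensor products of these maps, and with $P$ and $P'$ exchanged.

### B. Conferencing sender and helper

**Theorem 5.** $C_{{\rm conf}\otimes}(U_k)=C_{\rm conf}(U_k)=\log d$. This rate is attained in one use without error.

**Proof.** Write the message as a basis label $(x,x',y,y')$ of $B_1B_2A_2E_2$, and put $f=(x,x',0)\in\mathbb F_a^k$. The parties prepare $|0,f\rangle$ in both $A_1$ and $E_1$, and $|y\rangle|y'\rangle$ in $A_2E_2$. The inputs to $A_0$ and $E_0$ are arbitrary.

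For every $j$ we have $\Sigma_j|0,f\rangle=|c_j\rangle|f\rangle$ with some $c_j\in\mathbb F_a$. The probe state $|c_j,c_j\rangle$ lies in the span of the $|\Psi_{0v}\rangle$, so $g=0$. Since $V_0=1$, Bob receives $|x,x',y,y'\rangle$. ∎

## IV. Passive capacities of the interaction

The main task is to bound the information that reaches $B_1^n$. The rest of Bob's system is dealt with in the proof of Theorem 8.

### A. Expansion of the effective channel

Fix $n$ and a pure state $\eta$ on $(E_0E_1)^n$. Let $\mathcal M_\eta$ be the resulting channel from $(A_0A_1)^n$ to $B_1^n$. For $j\in J^n$, define $L_j:A_0^n\to E_1^n$ and $\Gamma_j$ by
$$L_j|v\rangle=(\langle\Phi_j|\otimes1)\,|v\rangle|\eta\rangle,\qquad\Gamma_j=L_j^\dagger L_j .$$
The $\Gamma_j$ form a POVM. For every set $I$ of uses and every $j^*\in J^I$,
$$\sum_{j:\,j_I=j^*}\Gamma_j\le\kappa^{-|I|}1.\tag{4}$$
Indeed, since $\Phi_{j^*}$ is maximally entangled, the sum is $\kappa^{-|I|}$ times a density operator on $A_0^I$, tensored with the identity.

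In one use, an observable $O$ on $B_1$ pulls back through stages 2 and 3 to
$$\sum_g\Pi_g\otimes\mathcal V_g(O)=\tau(O)1+\Delta(O)+\mathcal K(O),$$
where
$$\mathcal K(O)=\sum_g\Big(\Pi_g-\frac1{|G|}\Big)\otimes\mathcal V_g(O)=\sum_{\xi\ne1}\Omega_\xi\otimes\mathbb E_g\overline{\xi(g)}\,\mathcal V_g(O).\tag{5}$$
Thus $\Delta$ describes the failure of a uniform seed to scramble, and $\mathcal K$ the failure of the seed to be uniform. Each is a difference of two unital completely positive maps.

Now let $O$ be Hermitian on $B_1^n$ with $\|O\|\le1$. For disjoint sets $S,T$ of uses, let $O'$ be the normalized partial trace of $O$ onto $B_1^{S\cup T}$. Put
$$W_j=(\Delta^{\otimes S}\otimes\mathcal K^{\otimes T})(O').$$
We regard this as an operator on $A_1^{S\cup T}E_1^n$ by identifying $A_1$ with $PD$, and $E_1$ with $P'D'$, through $\Sigma_{j_i}$ in use $i$. This identification is understood whenever an operator carries the index $j$. Then $\|W_j\|\le2^n$, and
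$$\mathcal M_\eta^*(O)=\sum_{S,T}Z_{S,T}\otimes1,\qquad Z_{S,T}=\sum_jL_j^\dagger W_jL_j .\tag{6}$$
There are $3^n$ pairs $(S,T)$. Each $Z_{S,T}$ is a Hermitian operator on $A_0^nA_1^{S\cup T}$, and its norms are taken on that space.

### B. Confinement of the sender's input

**Lemma 6.** There is a projector $Q$ on $A_1^T$, of rank $a^{O(n)}$, such that
$$\|Z_{S,T}-QZ_{S,T}Q\|\le4\cdot2^{-7n}.$$

**Proof.** For empty $T$, take $Q=1$. Otherwise we first confine the probes, and then the whole of $A_1^T$.

*Step 1: the probes.* By Eq. (5), $W_j$ is a sum of at most $|G|^n$ terms $\Omega_\xi\otimes O_\xi$. Here $\xi$ assigns a nontrivial character to each use in $T$, and $O_\xi$ acts on $D^{S\cup T}$ with norm at most $2^n$. In a basis $\{|y\rangle\}$ of $A_0^n$,
$$L_j^\dagger W_jL_j=\sum_{\xi,y,y'}|y\rangle\langle y'|\otimes Y_{j\xi yy'}\otimes O_\xi,\qquad Y_{j\xi yy'}=\mathrm{Tr}_{P'^T}[\Omega_\xi(1\otimes\sigma)],$$
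where $\sigma$ is the partial trace of $L_j|y'\rangle\langle y|L_j^\dagger$ onto $P'^T$. Since $\|\sigma\|_2\le\|\sigma\|_1\le1$, Eq. (3) gives $\|Y_{j\xi yy'}\|_2\le1$.

For fixed $j$, take all right singular vectors of these operators whose singular value exceeds $|G|^{-3n}$. Let $Q_j$ be the projector on $P^T$ onto their span. Then
$$\operatorname{rank}Q_j\le|G|^n\kappa^{2n}|G|^{6n}\le|G|^{8n},$$
and
$$\sum_j\|L_j^\dagger W_jL_j(1-Q_j)\|\le\kappa^{4n}2^n|G|^{-2n}\le2^{-7n}.\tag{7}$$

Put $N_j=\Gamma_j\otimes Q_j$, acting on $A_0^nA_1^T$, and $N=\sum_jN_j$. Steps 2 and 3 show that $N$ has only $a^{O(n)}$ eigenvalues above $\delta=2^{-16n}$.

*Step 2: coinciding selections.* Consider a system of equations of the form $j_i^\nu=j_i^{\nu'}$ on tuples $(j^1,\dots,j^t)$. For each use $i$, it partitions the positions $1,\dots,t$ into classes. Join consecutive members of each class by a *link*, and let $\lambda$ be the total number of links. We claim that
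$$\Big\|\sum_{\text{solutions}}N_{j^1}\cdots N_{j^t}\Big\|\le\kappa^{-\lambda}.\tag{8}$$

Give every link an auxiliary space with basis $J$. Let $I_\nu$ be the set of uses in which position $\nu$ is linked to an earlier position, and $I'_\nu$ the set in which it is linked to a later one. The sum in Eq. (8) equals $K_1\cdots K_t$, where
$$K_\nu=\sum_jN_j\otimes|j_{I_\nu}\rangle\langle j_{I'_\nu}|,$$
extended by the identity on links that pass over $\nu$. As $0\le N_j\le\Gamma_j\otimes1$, the operator Cauchy–Schwarz inequality and Eq. (4) give
$$\|K_\nu\|^2\le\Big\|\sum_jN_j\otimes|j_{I_\nu}\rangle\langle j_{I_\nu}|\Big\|\,\Big\|\sum_jN_j\otimes|j_{I'_\nu}\rangle\langle j_{I'_\nu}|\Big\|\le\kappa^{-|I_\nu|-|I'_\nu|}.$$
Every link has two ends, so Eq. (8) follows.

*Step 3: the $t$-th power.* Count repetitions only in the uses $i\in T$, and form the polynomial
$$F(z)=\sum_{j^1,\dots,j^t}z^{\mathrm{rep}}N_{j^1}\cdots N_{j^t}=\sum_hF_hz^h .$$
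Then $F(1)=N^t$. We have $z^{\rm rep}=\prod_{i\in T,\,\nu}(1+(z-1)e_{i\nu})$, where
$$e_{i\nu}=1-\prod_{\nu'<\nu}\big(1-[j_i^{\nu'}=j_i^\nu]\big).$$
A product of $h$ distinct $e_{i\nu}$ expands into at most $2^{th}$ signed indicators of systems of equations. Each such system has at least $h$ links, because each of the $h$ pairs $(i,\nu)$ is tied to an earlier position. By Eq. (8),
$$\|F(z)\|\le\big(1+|z-1|\,2^t/\kappa\big)^{tn}\le2^{tn}\qquad\text{for }|z|=2^{18t}.$$
Cauchy's estimate gives $\|F_h\|\le2^{tn-18th}$, and hence $\sum_{h>n}\|F_h\|\le\delta^t/2$.

For a tuple with $\mathrm{rep}\le n$, apply Lemma 3 with $Y=A_1^T$, $q=a$, $r=t$, trivial $R$, and $\mu=|G|^{8n}a^{-|T|}$. It gives
$$\|Q_{j^1}\cdots Q_{j^t}\|_2^2\le a^{2n}|G|^{8tn}.$$
There are at most $\kappa^{2tn}$ tuples, and $\|\Gamma_{j^1}\cdots\Gamma_{j^t}\|_2\le\kappa^{n/2}$. So $N^t$ is $(\delta^t/2,a^{O(n)})$-thin. By Lemma 2, $N$ has $a^{O(n)}$ eigenvalues above $\delta$.

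*Step 4: the projector.* Take the spectral projector of $N$ for these eigenvalues, trace out $A_0^n$, and let $Q$ project onto the support. This increases the rank by a factor of at most $\kappa^n$.

If $v$ is a unit vector with $Qv=0$, then $\sum_j\|L_jQ_jv\|^2=\langle v|N|v\rangle\le\delta$. Using Eq. (7) and $\sum_jL_j^\dagger L_j=1$, we obtain
$$\|Z_{S,T}v\|\le2^{-7n}+\Big\|\sum_jL_j^\dagger W_jL_jQ_jv\Big\|\le2^{-7n}+2^n\sqrt\delta=2\cdot2^{-7n}.$$
The claim follows because $Z-QZQ=Z(1-Q)+(1-Q)ZQ$ and $Z=Z_{S,T}$ is Hermitian. ∎

**Lemma 7.** Every $Z_{S,T}$ is $(3\cdot2^{-6n},a^{O(n)})$-thin.

**Proof.** Let $R_j=\operatorname{ran}Q\otimes\operatorname{ran}L_j\subset A_1^TE_1^n$, which has dimension $a^{O(n)}$. Let $\widetilde W_j$ be the compression of $W_j$ to $A_1^S\otimes R_j$. Then
$$QZ_{S,T}Q=\sum_jL_j^\dagger\widetilde W_jL_j,\qquad\widetilde W_j=1^{P^S}\otimes(\Delta^{\otimes S}\otimes\mathrm{id})(O_j).$$
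Here $O_j$ is the compression of $(\mathrm{id}\otimes\mathcal K^{\otimes T})(O')$ to $B_1^S\otimes R_j$. It is Hermitian, with norm at most $2^n$.

If $|S|\ge n/k$, Lemma 4 shows that $\widetilde W_j$ is $\big(2^{-6n},\,2^n\sqrt{a^n|R_j|}\big)$-thin. If $|S|<n/k$, then $|A_1^S|\le a^{2n}$, so $\|\widetilde W_j\|_2\le2^na^n\sqrt{|R_j|}$. In both cases $\widetilde W_j$ is $(2^{-6n},a^{O(n)})$-thin.

For any operators $X_j$, the sum $\sum_jL_j^\dagger X_jL_j$ has operator norm at most $\max_j\|X_j\|$ and Hilbert–Schmidt norm at most $\kappa^{2n}\max_j\|X_j\|_2$. Hence $QZ_{S,T}Q$ is $(2^{-6n},a^{O(n)})$-thin, and Lemma 6 completes the proof. ∎

### C. The capacity bound

**Theorem 8.** There is an absolute constant $c_0$ such that, for every even $k\ge24$,
$$C^A_{EH}(U_k),\ C^H_{EA}(U_k)\ \le\ c_0(\log d)^{8/9}.$$
In particular, the same bound holds for $C_H^A(U_k)$ and $C_A^H(U_k)$, whereas $C_{\rm conf}(U_k)=\log d$.

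**Proof.** Consider a code $\{\alpha_m,\Lambda_m\}_{m=1}^M$ for $\mathcal M_\eta$, with average success probability $P_s$. For independent uniform signs $\epsilon_m$, put $\rho=\sum_m\epsilon_m\alpha_m$ and $O=\sum_m\epsilon_m\Lambda_m$. Then $\|O\|\le1$ and
$$MP_s=\mathbb E\,\mathrm{Tr}\big[\rho\,\mathcal M_\eta^*(O)\big].$$
Every partial trace $\rho'$ of $\rho$ satisfies $\|\rho'\|_1\le M$ and $\mathbb E\|\rho'\|_2^2\le M$. Equation (6) and Lemma 7 therefore give, for an absolute constant $c$,
$$P_s\le3\Big(\frac3{64}\Big)^n+\frac{a^{cn}}{\sqrt M}.\tag{9}$$
By linearity, this also holds for mixed $\eta$.

Fix $n$ and $\eta$, and apply Eq. (9) to the tensor powers of $\eta$. It follows that the channel $\mathcal M_\eta$ has classical capacity at most $2cn\log a$. By the direct part of the HSW theorem [14], [15], the Holevo information of any ensemble is an achievable rate. So all inputs allowed in Eq. (1) satisfy
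$$I(X:B_1^n)\le2cn\log a .\tag{10}$$

It remains to include the rest of Bob's system. Since $A_0E_0PP'$ is discarded, the labels $j$ and $g$ may be measured. The channel can then be implemented in two laboratories:

- Helen sends $E_0$ to Alice, who measures $j$ and returns a copy.
- Helen sends $P'$ to Alice, who measures $g$ and returns a copy.
- All other operations are local.

Place $X$ in Alice's laboratory and $K$ in Helen's. Initially the laboratories are uncorrelated. Local operations do not increase their mutual information, and sending a system $Y$ increases it by at most $2\log|Y|$. Thus
$$I(XB_1^n:B_2^nK)\le2n\log(\kappa^3a|G|).$$
Together with Eq. (10) and the chain rule, this gives
$$I(X:B^nK)\le I(X:B_1^n)+I(XB_1^n:B_2^nK)+2n\log|A_2E_2|=O(n\log a).$$
As $\log a=\Theta((\log d)^{8/9})$, the bound on $C_{EH}^A$ follows.

Equations (3) and (4) also hold with the parties exchanged. The unitaries $V'_g$ have the thinness property of Lemma 4, since they differ from $V_g$ by a fixed unitary on the input. The same proof therefore bounds $C^H_{EA}$. ∎

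**Remark 9.** A gate that permutes a product basis cannot have this behaviour. For independent uniform basis inputs, $B$ is a uniformly distributed function of $(A,E)$, and $I(A:B)+I(E:B)\le H(B)$. Hence
$$\chi^A_{H\otimes}+\chi^H_{A\otimes}\ge H(B|E)+H(B|A)\ge\log|B|\ge C_{\rm conf}.$$

**Remark 10.** To use $U_k$ at full rate, Helen has to learn almost the whole message. Suppose her state depends on the message $X$ only through a function $Y$ with at most $2^{nR}$ values. Then $I(X:B^nK)\le H(Y)+I(X:B^nK|Y)$, so the achievable rate is at most $R+c_0(\log d)^{8/9}$. By Theorem 5, the rate $\min\{R,\log d\}$ is achievable.

## V. Product state capacities

In [1], the conferencing capacity is bounded from below through $C_{{\rm conf}\otimes}\ge\max\{\chi^A_{H\otimes},\chi^H_{A\otimes}\}$. This inequality can lose all but a constant number of bits. The example is a random entangling gate, as in [16], [17], modified on a $d$-dimensional subspace.

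**Theorem 11.** For every $d\ge24$ there is a unitary $U$, with all four systems of dimension $d$, such that
$$C_{{\rm conf}\otimes}(U)=\log d,\qquad\chi^A_{H\otimes}(U),\ \chi^H_{A\otimes}(U)<7 .$$

**Proof.** Let $U=\sum_x|xx\rangle\langle xx|+V$, where $V$ is a Haar random unitary on the orthogonal complement of the vectors $|xx\rangle$, extended by zero. The inputs $|xx\rangle$ give $C_{{\rm conf}\otimes}(U)=\log d$.

For fixed unit vectors $\alpha,\eta,\beta,\phi\in\mathbb C^d$,
$$\Pr\big\{|\langle\beta,\phi|V|\alpha,\eta\rangle|^2>24/d\big\}\le e^{-24(d^2-d-1)/d}<17^{-8d}.$$
The unit sphere of $\mathbb C^d$ has a $1/8$-net of size at most $17^{2d}$. So some $V$ avoids this event for all quadruples from the net. By multilinearity, the supremum of the modulus over all unit vectors is at most twice its maximum on the net. Hence $V|\alpha,\eta\rangle$ always has a reduced operator on $B$ of norm at most $96/d$.

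Using $|v+w\rangle\langle v+w|\le11|v\rangle\langle v|+\frac{11}{10}|w\rangle\langle w|$, we find that Bob's state is at most
$$11\sum_x\langle x|\eta|x\rangle\,|x\rangle\langle x|+\frac{106}d\,1 .$$
By linearity this extends to mixed inputs. The right-hand side is $117$ times a state $\omega_\eta$ that does not depend on $\alpha$. Every output thus has relative entropy at most $\log117<7$ with respect to $\omega_\eta$, which bounds $\chi^A_{H\otimes}$. Exchanging $\alpha$ and $\eta$ bounds $\chi^H_{A\otimes}$. ∎

## VI. Conclusions

We have constructed unitaries in equal dimensions that are noiseless for conferencing encoders, but carry only a vanishing fraction of $\log d$ in each passive model of [1], whichever party sends. This answers the question of [1] when "small" is measured against the capacity with conferencing. In particular, no constant multiple of $C^A_{EH}+C^H_{EA}$ bounds $C_{\rm conf}$ for all unitaries.

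We have not optimized the exponent $8/9$, and our bound on the regularized capacities grows with $d$. Theorem 11 gives a constant bound, but only for the product state capacities. It remains open whether $C^A_H$ and $C^H_A$ can both stay bounded while $C_{\rm conf}=\log d$.

## Appendix A: The scrambling unitaries

We use one standard fact.

**Lemma 12 (Weil/Gérardin [18], [19]).** Let $q$ be an odd prime power. For every $\gamma\in\mathrm{SL}_2(\mathbb F_q)$ there is a unitary $R_\gamma$ on one block such that, for all $w\in\mathbb F_q^2$, $R_\gamma^\dagger W(w)R_\gamma$ equals $W(\gamma w)$ up to a phase.

In this appendix, blocks are over $\mathbb F_q$ with $q=p^{k^3}$. Thus $a=q^{k^3}$, and $D$ can be regarded as $k^4$ blocks. Using a basis of $\mathbb F_q$ over $\mathbb F_p$, divide a block into $k$ *pieces* of dimension $q^{1/k}$. The operators on one piece are spanned by $q^{2/k}$ of the block's Weyl operators.

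Initially all blocks are *active*. The circuit has $k^2/2-5k$ rounds, each with its own parameter $\gamma\in\mathrm{SL}_2(\mathbb F_q)$. A round consists of $k^3$ steps, each with its own parameter $\theta\in\mathbb F_q^*$. One step does the following:

1. Apply $\Sigma_\theta$ to the active blocks, and remove the probe from them.
2. Apply $R_\gamma$ to the probe.
3. Output its first piece, and set the other $k-1$ pieces aside.

At the end of a round, the pieces set aside are regrouped into $k^2(k-1)$ blocks and become active again.

There are $\ell=k^5/2-5k^4$ steps. The output has dimension $q^{\ell/k}=a^{k/2-5}$, and we identify it with $B_1$. Before each step, the number of active blocks is less than $p$ and at least
$$k^4-(k^2/2-5k)k^2-k^3=k^4/2+4k^3=:r .$$

The parameters are read from disjoint coordinates of $g\in\mathbb F_p^{2k^5}$. One coordinate chooses $\theta$ from a fixed $p$-element subset of $\mathbb F_q^*$. A group of $3k^3$ coordinates chooses $\gamma$ through a fixed map $\mathbb F_q^3\to\mathrm{SL}_2(\mathbb F_q)$ that is at most two-to-one. Fewer than $2k^5$ coordinates are needed in total. Exactly $q$ elements of $\mathrm{SL}_2(\mathbb F_q)$ send a given nonzero vector to another, so
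$$\Pr\{\gamma w=w'\}\le2/q^2\qquad(w\ne0).\tag{11}$$

Let $V_g$ be the unitary implemented by this circuit. Replacing it by $V_gV_0^\dagger$ ensures $V_0=1$ and does not affect thinness, so we analyse the circuit as it stands.

**Proof of Lemma 4.** Let $\mathcal E_i$ take the normalized partial trace over the output pieces $i+1,\dots,\ell$, and put the identity in their place. Then
$$\Delta=\sum_{i=1}^\ell\mathbb E_g\,\mathcal V_g\circ(\mathcal E_i-\mathcal E_{i-1}).$$
So $(\Delta^{\otimes s}\otimes\mathrm{id})(O)$ is a sum of $\ell^s$ terms of the form
$$2^s\,\mathbb E\,(\mathcal V_{g_1}\otimes\dots\otimes\mathcal V_{g_s}\otimes\mathrm{id})(O').\tag{12}$$
Each term distinguishes one step in every copy. The operator $O'$ is Hermitian, with $\|O'\|\le1$. In every copy, it acts trivially on the pieces output after the distinguished step, and has zero partial trace over the piece output at that step.

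Fix one term. In every copy, fix all parameters except the $\theta$ of the distinguished step and the $\gamma$ of its round. Denote the resulting strings of $s$ free parameters again by $\theta$ and $\gamma$.

The gates after the distinguished steps cancel. The gates $R_\gamma$ of the current round act on removed probes, so they can all be postponed to the distinguished step. Hence there is a factorization $D^sR\cong YR'$, *independent of $\theta$ and $\gamma$*, in which $Y$ consists of the blocks that are active just before the distinguished steps. In this factorization, the operator being averaged in Eq. (12) is
$$\sum_wW_\theta(w)\otimes o_{\gamma,w},\qquad\sum_wo_{\gamma,w}^\dagger o_{\gamma,w}\le1.$$
Here $W_\theta(w)$ runs over the Weyl operators of the $s$ probes, and $o_{\gamma,w}$ acts on $R'$.

The coefficient $o_{\gamma,w}$ vanishes unless, in every copy, $w$ is the image under $\gamma$ of a nonzero label of the first piece. By Eq. (11), for fixed $w$ this event has probability at most
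$$(2q^{2/k-2})^s\le q^{(3/k-2)s}=:\mu .$$
Put $z_w=\mathbb E_\gamma o_{\gamma,w}$. Cauchy–Schwarz gives $z_w^\dagger z_w\le\mu\,\mathbb E_\gamma o_{\gamma,w}^\dagger o_{\gamma,w}$. The Hermitian contractions $Z_\theta=\sum_wW_\theta(w)\otimes z_w$ therefore satisfy $\tau_Y(Z_\theta^2)\le\mu1$.

Let $Z=\mathbb E_\theta Z_\theta$. Then $Z^r=\mathbb E\,Z_{\theta^1}\cdots Z_{\theta^r}$, with independent strings $\theta^\nu$. Each pair $(i,\nu)$ is a repetition with probability at most $r/p$, conditionally on all earlier choices. With $\delta=2^{-8ks}$, a union bound gives
$$\Pr\{\mathrm{rep}>sk^3\}\le2^{sr}(r/p)^{sk^3}\le2^{sk^4-9sk^5}\le\delta^r/2 .$$
If $\mathrm{rep}\le sk^3$, then Lemma 3 and $k\ge24$ give
$$\|Z_{\theta^1}\cdots Z_{\theta^r}\|_2^2\le|R|\,q^{s(k^4+2k^3-(2-3/k)r)}=|R|\,q^{s(12k^2-9k^3/2)}\le|R|\,a^{-4s}.$$
Thus $Z^r$ is $(\delta^r/2,\sqrt{|R|}\,a^{-2s})$-thin. By Lemma 2, the number of eigenvalues of $Z$ of modulus above $\delta$ is at most
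$$4\cdot2^{16sk^5}|R|\,a^{-4s}\le|R|\,a^{-2s}.$$
As $\|Z\|\le1$, it follows that $Z$ is $(2^{-8ks},\sqrt{|R|}\,a^{-s})$-thin.

Averaging over the parameters that were fixed preserves this property. Summing the terms (12) multiplies both thinness parameters by $(2\ell)^s\le k^{5s}\le2^{ks}\le a^s$. The result is $(2^{-7ks},\sqrt{|R|})$-thin. ∎
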